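# Completing the Network Calculus Toolbox for First-Order Operators on Finite-Valued Ultimately Pseudo-Periodic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus (NC) derives performance bounds by applying operators to curves. Its software relies on a toolbox of operators on piecewise affine, ultimately pseudo-periodic (UPP) curves, which Zippo, Nikolaus and Stea extended with pseudo-inverses and composition. We ask whether such extensions can ever come to an end. We call a toolbox *complete* if every operation specified in first-order logic with addition and order is computed by one fixed expression, whenever its operands and result are finite-valued UPP curves.

We prove that the extended toolbox is exactly one operator short of completeness. No expression in it marks the breakpoints of its operand, even for continuous increasing operands. Once this operator is added, the toolbox is complete. The resulting toolbox needs a pseudo-inverse, and it also needs the sub-additive closure, because no finite set of first-order operators is complete.

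## 1 Introduction

Network Calculus [1, 2] describes traffic and service by curves, and obtains worst-case bounds by combining them algebraically. Bouillard and Thierry [3] made these computations automatic by giving algorithms for the main min-plus operators on UPP curves (see also [4]). Later analyses, such as that of Interleaved Weighted Round-Robin [7], called for pseudo-inverses and composition. Zippo, Nikolaus and Stea [5] supplied closure theorems and algorithms for these, and the Nancy library [6] implements the enlarged toolbox.

Each addition has required its own closure proof and its own algorithm. It is therefore natural to ask whether the toolbox of [5] is final, or whether any finite toolbox could be. To our knowledge, this question has not been studied.

A yardstick is readily available. Most NC operators are specified by finitely many sums, comparisons, infima and suprema, hence by a first-order formula. We ask whether every such specification can be rewritten as a single expression in the operators of the toolbox. The expression may contain fixed curves, but it has no loops and must not depend on the operands. Our results are the following.

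- **The toolbox of [5] is not complete.** No expression in it returns the indicator of the breakpoints of a curve, or its right derivative. This holds even for continuous increasing curves that equal the identity outside $]1,2[$ (Theorem 14).
- **One more operator suffices.** With the breakpoint indicator, every first-order specification becomes one expression, valid whenever the operands and the result are finite-valued UPP curves (Theorem 24). Intermediate curves may take infinite values, as in [3, 5]. A finite non-decreasing result is automatically UPP (Remark 25).
- **Pseudo-inversion and sub-additive closure are indispensable** (Proposition 26 and Theorem 27). The closure is the only operator of the toolbox that is not itself first-order, and no finite set of first-order operators is complete.

These results concern expressive power. Breakpoints are trivial to read from a data structure, and we do not claim that our expressions are efficient.

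The closest precedents are in temporal logic. Kamp [8] showed that two modalities capture the first-order monadic logic of order. Hirshfeld and Rabinovich [9] showed that no finite set of first-order modalities suffices over the real line once the shift $t\mapsto t+1$ is added. Hunter, Ouaknine and Worrell [10] recovered completeness by allowing all rational shifts. Those results concern Boolean signals and do not allow the sum of two variables, so they do not cover convolution or composition.

The sets and functions definable in linear arithmetic are well understood [11–14]. That theory gives an algorithm for each given operand, but not one expression that serves operands with arbitrarily many segments. We borrow from it the test-point arguments of Cooper [11] and of Ferrante and Rackoff [12]. We also use Hua's identity [15] and Rossman's circuit lower bound [16].

Section 2 recalls the operators, and Section 3 makes the question precise. Section 4 proves incompleteness. Section 5 proves completeness and discusses which operators it requires. Section 6 gives an example, and Section 7 concludes.

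## 2 Network Calculus Basics

In NC, an arrival curve $\alpha$ bounds the traffic of a flow, and a service curve $\beta$ describes what a node guarantees to it. Nodes in tandem are combined by convolution, outputs are bounded by deconvolution, and feedback leads to the sub-additive closure. For functions $\mathbb Q_+\to\mathbb Q\cup\{\pm\infty\}$, these operators are

$$
(f\otimes g)(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\},\qquad
(f\oslash g)(t)=-\inf_{s\ge0}\{g(s)-f(t+s)\},
$$

$$
f^*(t)=\inf\{f(t_1)+\dots+f(t_n)\mid n\ge0,\ t_i\ge 0,\ t_1+\dots+t_n=t\}.
$$

We use the convention $(+\infty)+(-\infty)=+\infty$. The pseudo-inverses of a non-decreasing $f$ are

$$
f^{-1}_{\downarrow}(y)=\inf\{t\ge0\mid f(t)\ge y\},\qquad f^{-1}_{\uparrow}(y)=\inf\{t\ge0\mid f(t)>y\}.
$$

As in [5], the composition $f\circ g$ requires $g$ to be finite, non-negative and non-decreasing. We write $\wedge$ and $\vee$ for minimum and maximum, and $[x]^+=x\vee0$.

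The *extended toolbox* $\mathcal T$ consists of sum, negation, $\wedge$, $\vee$, $\otimes$, $\oslash$, sub-additive closure, both pseudo-inverses, and composition.

## 3 Mathematical Background and Notation

**Definition 1 (Curve).** A *curve* is a function $f:\mathbb Q_+\to\mathbb Q\cup\{\pm\infty\}$ with two properties. First, there are rationals $0=t_0<t_1<\cdots$, tending to infinity, such that $f$ is affine, $+\infty$ or $-\infty$ on each $]t_i,t_{i+1}[$. Second, there are rationals $T$, $d>0$ and $c$ such that $f(t+d)=f(t)+c$ for $t\ge T$. A curve is *finite* if it takes no infinite value.

**Definition 2 (Expression).** An *expression* over a set of operators is a finite term built with them from input symbols and fixed curves. It is *defined* on an input if all side conditions are met and all intermediate results are curves.

**Definition 3 (Formula).** A *formula* is built with Boolean connectives and quantifiers over $\mathbb Q$ from two kinds of atoms:

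- $a_0+a_1x_1+\dots+a_nx_n>0$, with fixed integers $a_i$;
- $u(x_i)=x_j$ with $i\neq j$, where $u$ is an input or a fixed finite curve, and $u(x)$ means $u(0)$ if $x<0$.

A formula $\varphi(t,y)$ *defines* $h:\mathbb Q_+\to\mathbb Q$ on a given input if, for $t\geq 0$, it holds exactly when $y=h(t)$.

Nested terms, infima and suprema can be written with additional variables, and we use them freely.

**Definition 4 (Complete Toolbox).** A set of operators is *complete* if, for every formula $\varphi(t,y)$, there is an expression $E$ over it with the following property. Whenever the inputs are finite curves and $\varphi$ defines a finite curve $h$, the expression $E$ is defined and returns $h$.

**Definition 5 (Breakpoint Operator).** The *breakpoints* of a finite curve $f$ are $0$ and those $t>0$ that have no neighbourhood on which $f$ is affine. The curve $B(f)$ equals $1$ at the breakpoints and $0$ elsewhere.

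The operator $B$ is given by a formula. Indeed, $t>0$ is not a breakpoint exactly when $f(x)+f(x')=2f((x+x')/2)$ for all $x,x'$ near $t$.

A *grid* is a set $\Lambda=\frac1N\mathbb Z$ with $N$ a positive integer. Its *cells* are its points and the open intervals between consecutive points.

## 4 Incompleteness of the Extended Toolbox

In this section we show that no expression over $\mathcal T$ computes $B$. We leave a short arc of the input undecided and examine the expression one operator at a time. At each step we decide more of the input, so that the operator can only make affine copies of what remains undecided. Section 4.1 states this invariant, Sections 4.2 and 4.3 verify it, and Section 4.4 draws the conclusion.

Here functions are defined on all of $\mathbb Q$, curves being extended by $+\infty$. Convolution is taken over all decompositions $t=t_1+t_2$.

### 4.1 Properties of windows and tame families

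**Definition 6 (Window).** A *window* $W$ consists of a continuous finite curve $f_0$, called its *base*, a bounded open interval $I$ with positive rational endpoints on which $f_0$ has constant slope $\sigma$, and a *slope range* $[\sigma-\delta,\sigma+\delta]$ with $\delta>0$.

Its *members* are the continuous curves $f$ that equal $f_0$ outside $I$ and whose slopes on $I$ lie in the slope range. The *arc* $\Gamma_f\subset\mathbb Q^2$ is the graph of $f$ over $I$.

A window *refines* $W$ if its base is a member of $W$, the closure of its interval lies in $I$, and its slope range lies in that of $W$.

Members of a refinement are members of $W$. Below, "fixed" means independent of the member. For example, the endpoints of the arc are fixed.

A linear form on $\mathbb Q^2$ is *transversal* if it does not vanish at $(1,s)$ for any $s$ in the slope range. It is then strictly monotone along every arc. Finitely many non-zero forms can always be made transversal by refining: we tilt a short piece of the base slightly and take $\delta$ small.

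**Definition 7 (Rigid Function).** Let $\Lambda$ be a grid and $S\ni0$ a finite set of rationals. A function is *$(\Lambda,S)$-rigid* if, on each cell of $\Lambda$, it is $+\infty$, $-\infty$, or $st+b$ with $s\in S$ and $b\in\Lambda$.

**Definition 8 (Tame Family).** A family $u=(u_f)$ of functions, indexed by the members of $W$, is *tame* if there are a fixed pair $(\Lambda,S)$ and a fixed finite set $\mathcal A$ of invertible rational $2\times2$ matrices with transversal first rows, such that each $u_f$ has a collection of disjoint open intervals with the following properties.

1. Over each interval, the graph of $u_f$ is a *copy* $C(\Gamma_f)$, where $C(z)=Az+\lambda$ with $A\in\mathcal A$ and $\lambda\in\Lambda^2$.
2. The *rigid part* $u_f^\flat$, equal to $+\infty$ on these intervals and to $u_f$ elsewhere, is $(\Lambda,S)$-rigid.

A tame family with no copies is *rigid*.

We take $\Lambda$ fine enough that the endpoints of all copies lie in $\Lambda^2$, and we often omit the index $f$. We write $C=(C_1,C_2)$, and call $C_1(\Gamma_f)$ and $C_2(\Gamma_f)$ the *shadows* of the copy. A point is *under* the copy if it lies in the first shadow.

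Tameness passes to refinements. Each old copy splits into one new copy, with the same map $C$, and a grid translate of two fixed polygonal paths, which join the rigid part. After a refinement, $u$ is continuous at the endpoints of its copies.

**Lemma 9.** *For every $(\Lambda,S)$ there is a grid $\Lambda'$ such that arbitrary infima, convolutions and closures of $(\Lambda,S)$-rigid functions are $(\Lambda',S)$-rigid.*

*Proof.* Consider an infimum on one cell. For each slope, the infimum of the intercepts is attained or infinite. The result is therefore infinite, or the minimum of at most $|S|$ lines. These lines cross only in the sets $\Lambda/(s-s')$, with $s\neq s'$ in $S$.

Next, take $n$ cells carrying lines $s_it+b_i$, and consider the infimum of $\sum(s_it_i+b_i)$ subject to $\sum t_i=t$, with each $t_i$ in its cell. It is obtained by filling the cells in order of increasing slope. On each cell of $\Lambda$ where it is finite, it thus equals

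$$
s_jt+\sum_i b_i+\sum_{i\ne j}(s_i-s_j)t_i
$$

for some $j$ and some constants $t_i\in\Lambda$. The intercept lies in the group generated by $\Lambda$ and the sets $s\Lambda$, $s\in S$. This is a grid that does not depend on $n$. Cells with infinite values contribute infinite values on unions of cells. Convolutions and closures are infima of such functions. ∎

**Lemma 10.** *Let $u,v$ be tame and let $\Lambda_0$ be a grid. On some refinement, every shadow $J=C_i(\Gamma_f)$ of a copy of $u$ or $v$ is an open interval with the following properties.*

*(a) $J$ contains no point of $\Lambda_0$.*

*(b) Over $J$, each of $u,v$ is an infinite constant, or follows a single line within its rigid part, or is a single copy $D$ with $D_1=C_i$.*

*(c) If $v$ is finite and non-decreasing on $\mathbb Q_+$, the part of its graph with ordinates in $J$ is empty, or a straight segment of the rigid part whose ordinates fill $J$, or a single copy $D$ with $D_2=C_i$.*

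*Proof.* Let $\mathcal L$ consist of the rows of the matrices of $u$ and $v$, and the non-zero differences of two such rows. Refine so that all forms in $\mathcal L$ are transversal. Call the copies at this stage *old*, and let $(\Lambda,S)$ serve for both families. Let $\Lambda^+$ be a grid containing $\Lambda_0$, $\Lambda$ and all $s\Lambda$, $s\in S$.

Along the base arc, each form in $\mathcal L$ takes a value in $\Lambda^+$ only finitely often. Choose a point $p$ of the base arc where none does, and shrink $I$ around $p$, keeping the base. If $I$ is short enough, then for all points $z,z'$ of an arc and all distinct rows $\ell,\ell'$,

$$
\ell(z)\notin\Lambda^+,\qquad \ell(z)-\ell'(z')\notin\Lambda^+,\qquad \ell(z)-\ell(z')\notin\Lambda^+\setminus\{0\}.
$$

Hence all shadows avoid $\Lambda^+$, which gives (a). Moreover, two shadows $C_i(\Gamma_f)$ and $D_j(\Gamma_f)$ are disjoint unless $C_i=D_j$.

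In particular, $J$ lies in one open cell of $\Lambda$. That cell belongs to the old rigid part or lies under an old copy. Since the base was kept, an old copy consists of its new copy and two straight segments. This gives (b).

For (c), split the graph of $v$ into old copies and rigid pieces over cells of $\Lambda$. The ordinates of their endpoints lie in $\Lambda^+$. A piece that reaches an ordinate in $J$ therefore covers all of $J$, and by monotonicity only one piece can do so. We conclude as in (b). ∎

### 4.2 Pointwise operators, composition and pseudo-inverses

**Proposition 11.** *If $u,v$ are tame, then $-u$, $u(-t)$, $u+v$, $u\wedge v$ and $u\vee v$ are tame on some refinement. So are $u\circ v$ and the pseudo-inverses of $u$, provided that they are defined for all members.*

*Proof.* Negation and reflection are immediate. For the other cases, we first apply Lemma 10. Every affine map constructed below has its linear part in a fixed finite set, a transversal first row, and its translation in a fixed grid. If the linear part is singular, the image of the arc is a straight segment, which we assign to the rigid part.

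*Sum.* Under a copy $C$ of $u$, property (b) shows that $v$ is infinite or has graph $D(\Gamma_f)$, with $D$ affine and $D_1=C_1$. If $v=st+b$ there, we take $D_2=sC_1+b$. The sum is then infinite or has graph $(C_1,C_2+D_2)(\Gamma_f)$. Copies of $v$ are treated symmetrically. Elsewhere we add two rigid functions.

Resetting a function to $+\infty$ for $t<0$ is a sum with a rigid function, so from now on we do it tacitly.

*Minimum and maximum.* Refine so that $u-v$ is tame and, by (a), none of its shadows contains $0$. Its sign is then constant on each cell of a fixed grid $\Lambda_1$. Refine again so that the shadows of $u$ and $v$ avoid $\Lambda_1$. The minimum equals $u$ on the cells where $u-v\le0$, and $v$ on the others. No copy is cut, so it is tame. The maximum follows by negation.

*Composition.* For a copy $D$ of $v$, apply (b) to $J=D_2(\Gamma_f)$. Over $J$, the function $u$ is infinite or has graph $C(\Gamma_f)$ with $C_1=D_2$. Under $D$, the composition is therefore infinite or has graph $(D_1,C_2)(\Gamma_f)$.

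For a copy $C$ of $u$, apply (c) to $J=C_1(\Gamma_f)$. The set $v^{-1}(J)$ is empty, or has just been treated, or is an interval mapped onto $J$ by $v=st+b$. In the last case the composition has graph $((C_1-b)/s,\,C_2)(\Gamma_f)$.

Elsewhere we compose rigid parts. This gives lines $s'(st+b)+b'$, which change only at points of $\Lambda$ or of the sets $\Lambda/s$ with $s\neq0$.

*Pseudo-inverses.* The second rows are transversal and no shadow contains $0$. Each copy $C$ above the horizontal axis thus becomes the copy $(C_2,C_1)$. Elsewhere, on each cell of a grid containing $\Lambda$ and all $s\Lambda$, a pseudo-inverse is $+\infty$, a constant in $\Lambda$, or a line $(y-b)/s$. ∎

### 4.3 Convolution, deconvolution and closure

These operators could combine two copies into a new shape. The next lemma arranges that doing so is never necessary.

**Lemma 12.** *Let $u,v$ be tame. On some refinement the following holds. If $t$ is under a copy of $u$ and $t'$ is under a copy of $v$, then there are $r,r'$, under no copy of $u$ and of $v$ respectively, with*

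$$
r+r'=t+t',\qquad u(r)+v(r')\le u(t)+v(t').
$$

*Proof.* Refinement does not change the matrices, and it preserves the property once established. We may therefore treat one pair of matrices $A,A'$ at a time. Translations play no role, so let $\alpha$ and $\beta$ be the functions with graphs $A\Gamma_f$ and $A'\Gamma_f$ in the current window.

To *dent* the base means to lower its $\alpha$ by a narrow symmetric tent with small slopes. Pulling the result back by $A^{-1}$ gives a member of the window, which differs from the base only near one point of the arc.

*Case $A'=-A$.* Here $\beta(x)=-\alpha(-x)$. Let $\rho$ be the slope of $\alpha$ for the base. Make a dent whose sides have slopes $\rho-\kappa$ and $\rho+\kappa$. Take the dented curve as the new base, and refine around a point away from the dent. If $I$ and $\delta$ are small enough, the new copy is narrower than either side and has slopes in $[\rho-\kappa,\rho+\kappa]$. Then

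$$
\alpha(t)+\beta(t')=\alpha(t)-\alpha(-t')\ge\rho\,(t+t')-\kappa\,|t+t'|.
$$

The right-hand side is attained by placing both $r$ and $-r'$ under the appropriate side of the dent.

*Case $A'\ne-A$.* First refine so that $(A+A')(1,\sigma)\ne0$. Choose a point $p$ of the base arc, and let $x,x'$ be the abscissae of $Ap$ and $A'p$. For small $\tau$, put

$$
\Delta(\tau)=\alpha(x+\tau)+\beta(x'-\tau)-\alpha(x)-\beta(x').
$$

For the base, $\Delta$ is linear. If it is not identically zero, fix $\tau$ with $\Delta(\tau)<0$.

Otherwise, $A(1,\sigma)$ and $A'(1,\sigma)$ are parallel. Their sum is non-zero, so the sum of their first coordinates is non-zero. Fix a small $\tau\ne0$. The points of the arc corresponding to $x+\tau$ and $x'-\tau$ are then distinct from each other and from $p$. A dent at the first point that avoids the other two makes $\Delta(\tau)<0$. We take the dented curve as the base.

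Now shrink the window around $p$, and set $r=t+\tau$ and $r'=t'-\tau$. The four values at $r,r',t,t'$ differ from those in $\Delta(\tau)$ by $O(|I|)$, uniformly over the members. For $I$ short enough, the strict inequality persists and $r,r'$ lie outside the new copies. ∎

**Proposition 13.** *If $u,v$ are tame, then $u\otimes v$, $u\oslash v$ and $u^*$ are tame on some refinement.*

*Proof.* We first treat $g\otimes u$, where $g$ is a $(\Lambda,S)$-rigid family. For each matrix $A$ of $u$, with rows $A_1,A_2$, and each $s\in S$, the form $A_2-sA_1$ is non-zero. Refine so that all these forms are transversal. Then $u(t)-st$ is monotone under each copy, and $u$ is continuous at the endpoints of its copies.

Let $u^\sharp$ equal $u$ on the closed intervals under its copies, and $+\infty$ elsewhere. Let $g_0(t)=g(t^-)\wedge g(t)\wedge g(t^+)$ for $t\in\Lambda$, and $g_0=+\infty$ elsewhere. We claim that

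$$
g\otimes u=(g\otimes u^\flat)\wedge(g_0\otimes u^\sharp).\tag{1}
$$

The inequality $\le$ follows from $u\le u^\flat$ and from the continuity of $u$ wherever $u^\sharp$ is finite. For $\ge$, the only decompositions $t=t_1+t_2$ needing attention have $t_1$ in an open cell and $t_2$ under a copy. Move $t_1$ and $t_2$ in opposite directions, choosing the direction that does not increase $g(t_1)+u(t_2)$. Stop when $t_1$ reaches the end of its cell or $t_2$ reaches the end of the copy. The limiting value is one of those counted on the right of (1).

The first term in (1) is rigid by Lemma 9. The second is the lower envelope of closed copies $A\overline{\Gamma}_f+\lambda$, with $\lambda$ in a fixed grid, except that $\lambda_2$ may be $-\infty$. For given $A$ and $\lambda_1$, the infimum of the values $\lambda_2$ is attained or infinite. Group the pairs $(A,\lambda_1)$ by $A$ and by the class of $\lambda_1$ modulo an integer exceeding the widths of all copies. Each group has disjoint supports and gives a tame family. The number of groups is fixed, so Proposition 11 shows that (1) is tame on a refinement.

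For the general case, apply Lemma 12 to $(u,v)$ and to $(u,u)$. Any two summands lying under copies can then be moved off the copies without increasing the total. Hence

$$
u\otimes v=(u^\flat\otimes v)\wedge(v^\flat\otimes u),\qquad
u^*=(u^\flat)^*\wedge\big((u^\flat)^*\otimes u\big).
$$

The families $u^\flat$, $v^\flat$ and $(u^\flat)^*$ are rigid, and we keep them unchanged during further refinements. The first part of the proof now applies. Finally, for $t\ge0$, $-(u\oslash v)$ is the convolution of $-u$ with $v(-t)$. ∎

### 4.4 Breakpoints are not expressible

**Theorem 14.** *Consider the continuous curves $f$ with slopes in $[\frac12,\frac32]$ and $f(t)=t$ outside $]1,2[$. No expression over $\mathcal T$ returns $B(f)$ for all of them, and none returns the right derivative of $f$ for all of them. In particular, $\mathcal T$ is not complete.*

*Proof.* These curves are the members of a window. On it, the input is a tame family and every fixed curve is a rigid one. Let $E$ be an expression defined on all members. Applying Propositions 11 and 13 to its subexpressions in turn, we find a refinement on which $E(f)$ is tame. There, all discontinuities of $E(f)$ lie in a fixed grid $\Lambda$.

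However, every window has a member with a breakpoint outside $\Lambda$. Both $B(f)$ and the right derivative are discontinuous at that point. ∎

## 5 Completeness with the Breakpoint Operator

In this section we show that $\mathcal T\cup\{B\}$ is complete. The expression for a formula finds a grid and a period for the result, evaluates the formula on that grid, and joins the samples with segments of the correct slopes. Section 5.1 builds the components, Section 5.2 reduces quantifiers to finite searches, and Section 5.3 assembles the expression. Section 5.4 discusses which operators cannot be removed.

### 5.1 Building blocks

Fix any set of *admissible* inputs, each a tuple of finite curves. A finite curve that depends on the input is *expressible* if one expression over $\mathcal T\cup\{B\}$ returns it for all admissible inputs. Numbers are identified with constant curves, and $t$ also denotes the identity curve. A *step* is an expressible number $\varepsilon$ such that $1/\varepsilon$ is a positive integer.

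If $u$ and $a\ge0$ are expressible, so are $|u|$, $u(a)$, $u(t+a)$, $\lceil a\rceil$ and fixed rational multiples of $a$. If $u$ is bounded, then $\sup u=(u\oslash0)(0)$. Thus every bounded expressible curve is bounded by an expressible integer.

The intermediate results below are curves by the closure theorems of [3, 5]: on finite curves, every operator in $\mathcal T$ gives a curve whenever its result is finite. Infinite values occur only in Lemma 19, where we check this directly.

**Lemma 15.** *If $a$ is an expressible number, then $a\lfloor t\rfloor$ is expressible. If $a$ is a step, or if $a\geq1$, so are $\lfloor t/a\rfloor$ and $t\bmod a$. If $a\geq 1$, so is $\lceil t/a\rceil$.*

*Proof.* Let $0<b\le1\le a$ be expressible, and put $w=b+\lceil[t-a]^+\rceil$. This curve dominates the sub-additive curve $b\lceil t/a\rceil$ and equals it on $]0,a]$. Splitting $t$ into $\lceil t/a\rceil$ parts gives $w^*=b\lceil t/a\rceil$. Its upper pseudo-inverse is $a\lfloor t/b\rfloor$, whose upper pseudo-inverse is $b\lfloor t/a\rfloor+b$.

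Taking $a=1$ or $b=1$ gives the staircases for steps and for numbers at least $1$. An arbitrary $a$ equals $(1+[a]^+)-(1+[-a]^+)$. Finally, $t\bmod a=t-a\lfloor t/a\rfloor$. ∎

In particular, reciprocals of steps and products of expressible positive integers are expressible. The next lemma relaxes the monotonicity required by composition.

**Lemma 16.** *Let $u,v$ be expressible and let $\varepsilon$ be a step. If $v$ is bounded, non-negative, and non-decreasing on each $[n\varepsilon,(n+1)\varepsilon[$, then $u(v(t))$ is expressible.*

*Proof.* Choose expressible integers $K>\sup v$ and $M\ge\sup|u(t\wedge K)|$. Then

$$
\big(u(t\wedge K)+2M\lfloor t/K\rfloor\big)\otimes\big(2M\lceil t/K\rceil-2M\lfloor t/K\rfloor\big)=u(t\bmod K).
$$

Indeed, giving the argument $K\lfloor t/K\rfloor$ to the second factor yields $u(t\bmod K)\le M$, and every other choice yields at least $M$. Compose this curve with the non-decreasing curve $v+K\lfloor t/\varepsilon\rfloor$. ∎

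We use Lemmas 15 and 16 without further mention. The operator $B$ enters only through the following lemma.

**Lemma 17.** *(i) Given finitely many expressible curves and steps, there is a step $\varepsilon$ such that $\varepsilon\mathbb Z$ contains all breakpoints of the curves and all the given steps.*

*(ii) Given an expressible $u$ and a step $\varepsilon$, there is a step $\eta$ with $u(\varepsilon\mathbb N)\subseteq\eta\mathbb Z$.*

*Proof.* (i) Add $\lfloor t\rfloor$ to the curves, and add $\lfloor t/\varepsilon_i\rfloor$ for each given step $\varepsilon_i$. Let $X$ be the union of all their breakpoint sets. Using $B$, form the curve $z$ that is $0$ on $X$ and $1$ elsewhere. Then $z^*$ is $0$ on the finite sums of elements of $X$, and $1$ elsewhere.

The set $X$ contains $1$ and has bounded denominators. It therefore generates a grid $\varepsilon\mathbb Z$, and its finite sums include all large multiples of $\varepsilon$. Consequently, $w=z^*\otimes t$ equals $t\bmod\varepsilon$ for large $t$. Thus $\varepsilon=\limsup w=\inf(w\oslash0)$ is expressible.

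(ii) Let $v=u(\varepsilon\lfloor t\rfloor)$. Choose an expressible integer $K$ exceeding $|v(0)|$ and $\sup|v(t+1)-v(t)|$. The staircase $v+K\lfloor t\rfloor+K$ has positive, strictly increasing levels that tend to infinity. Its pseudo-inverse jumps at every level. Apply (i) to that pseudo-inverse. ∎

From now on, formulas may mention expressible curves and numbers. A *range* is a set $\varepsilon\mathbb Z\cap[-L,L]$, where $\varepsilon$ is a step and $L$ is an expressible positive integer. An *$\varepsilon$-table* is a bounded expressible curve that is constant on each $[n\varepsilon,(n+1)\varepsilon[$.

**Lemma 18.** *Let $\psi(x,y)$ be a formula whose quantifiers are restricted to ranges. Let $D,D'$ be ranges, and let $\varepsilon$ be the step of $D$. There is an $\varepsilon$-table $v$ with values in $D'$ such that $\psi(x,v(x))$ holds for every non-negative $x\in D$ that has a witness $y\in D'$.*

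*Proof.* Put $\psi$ in prenex form. Name the variables $x_1,\dots,x_m$ from the innermost quantifier outwards, ending with $x_{m-1}=y$ and $x_m=x$. Let the range of $x_i$ have parameters $\varepsilon_i,L_i$, and choose an expressible integer $K>\max_i 2L_i/\varepsilon_i$. The curves

$$
j_i=\lfloor t/K^{i-1}\rfloor-K\lfloor t/K^i\rfloor,\qquad X_i=(\varepsilon_ij_i-L_i)\wedge L_i\tag{2}
$$

are $1$-tables. The $j_i$ are the base-$K$ digits of $\lfloor t\rfloor$, so $(X_1,\dots,X_m)$ runs through all assignments.

Each atom, or its negation, says $w>0$ for one of the $1$-tables

$$
w=a_0+\sum a_iX_i,\qquad w=|u([X_i]^+)-X_j|.
$$

The truth value of $w>0$ is $\lceil[w]^+\rceil\wedge1$. Connectives are obtained from $\wedge$, $\vee$ and subtraction from $1$.

If $a$ is a $1$-table with values in $[0,K]$, then

$$
\big(a\oslash K\lfloor t/K\rfloor\big)(Kn)=\max_{0\le j<K}a(Kn+j),\tag{3}
$$

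because displacements of $K$ or more contribute at most $0$. Composing the deconvolution with $K\lfloor t\rfloor$ gives a $1$-table from which the lowest digit has been eliminated. This evaluates an existential quantifier. Universal quantifiers follow by negation.

Once all quantifiers are evaluated, we have a truth table $a$ whose two lowest digits encode $y$ and $x$. Applying (3) to $j_1\wedge Ka$ returns the digit of a witness, if there is one. Convert that digit to a value as in (2), and compose with $\lfloor(t+L_m)/\varepsilon\rfloor$. ∎

A *horizon* of a finite curve $u$ is a positive integer $P$ such that $u(t+P)-u(t)$ is constant for $t\ge P$. An expression has no access to the stored period of its operand, so it must compute one.

**Lemma 19.** *Every expressible curve $u$ has an expressible horizon.*

*Proof.* Take a step $\varepsilon$ such that $3\varepsilon\mathbb Z$ contains $\mathbb Z$ and the breakpoints of $u$. Take a step $\eta$ with $u(\varepsilon\mathbb N)\subseteq\eta\mathbb Z$. For suitable expressible integers $M$ and $K$, the numbers

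$$
b_n=\big(u((n+1)\varepsilon)-u(n\varepsilon)+M\big)/\eta
$$

are integers in $[0,K[$. They are ultimately periodic and form a $1$-table. Define

$$
z(t)=1-\Big(\big|b_{\lfloor t/K\rfloor}-(\lfloor t\rfloor\bmod K)\big|\wedge1\Big).
$$

For $j\in\mathbb N$, we have $z(j)=1$ if $j=Kn+b_n$ for some $n$, and $z(j)=0$ otherwise.

Let $\mu$ be the fixed curve that is $0$ where $\lfloor t\rfloor$ is even and $+\infty$ elsewhere. Let $\nu$ be $0$ on $\mathbb N$ and $+\infty$ elsewhere. Put

$$
U=\lfloor t\rfloor-\mu\circ(2\lfloor t\rfloor+1-z),\qquad
V=\nu+\mu\circ(2\lfloor t\rfloor+z),\qquad
Y=(U\oslash V)\vee\lfloor t\rfloor .
$$

Both inner functions are non-decreasing. With $q=\lfloor t\rfloor$, we obtain

$$
Y(t)=q+\sup\big(\{0\}\cup\{j\in\mathbb N\mid z(j)=0,\ z(j+q)=1\}\big).
$$

The set in this formula is ultimately periodic as a function of $q$. Hence $U\oslash V$ and $Y$ are curves, as are $U$ and $V$. Moreover, $Y(q)$ is finite whenever $q$ is an ultimate period of $z$. Therefore

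$$
m=\inf_{t\ge1}Y(t)=-((-Y)\oslash0)(1)
$$

is an expressible positive integer. The curve $Y\wedge(m+1)$ is finite and ultimately constant. Applying Lemma 18 to it gives an expressible integer $q$ with $1\le q\le m$ and $Y(q)\le m$.

It follows that $z(j+q)\le z(j)$ for all $j\ge m$, and hence $z(j+Kq)\le z(j)$. Taking $j=Kn+b_{n+q}$ shows that $b_n=b_{n+q}$ for $n\ge m$.

Let $P=qm$. Then $u(t+P)-u(t)$ is constant on the points $t\ge P$ of $\varepsilon\mathbb N$. It is affine on each open cell of $3\varepsilon\mathbb Z$, and each such cell contains two points of $\varepsilon\mathbb Z$. It is therefore constant for all $t\geq P$. ∎

Tables have slope zero, so the slopes of the result must be produced separately. We call a finite set of rationals, depending on the input, *available* if it is contained in the set of slopes of an expressible curve. Fixed finite sets are available.

**Lemma 20.** *Available sets are closed under union and under elementwise sums, differences, products and reciprocals of non-zero elements. Moreover, if $S$ is available and $\varepsilon$ is a step, there is a step $\eta$ with $\varepsilon S\subseteq\eta\mathbb Z$.*

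*Proof.* Let $u,u'$ carry the slopes $S,S'$. Let $\theta$ be a step whose grid contains their breakpoints. By Lemma 19, all their slopes occur in $[0,K\theta]$ for an expressible integer $K$. With the digits of (2), the curve

$$
u\big(\theta j_1(\lfloor t/\theta\rfloor)+(t\bmod\theta)\big)-u'\big(\theta j_2(\lfloor t/\theta\rfloor)+(t\bmod\theta)\big)
$$

has every slope in $S-S'$. Negatives and sums follow. The curve $u(t\wedge K\theta)$ carries $S\cup\{0\}$, so unions follow as well.

For reciprocals, let $x=\theta\lfloor t/\theta\rfloor+\theta/3$ and

$$
r=\big|u\big(x+((t\bmod\theta)\wedge\theta/3)\big)-u(x)\big|.
$$

On each $[n\theta,(n+1)\theta[$, the curve $r$ rises from $0$ with the absolute slope of $u$ there, and then stays constant. For an expressible integer $M>\sup r$, the curve $r+M\lfloor t/\theta\rfloor$ is non-decreasing and unbounded. Its pseudo-inverse has slope $1/|s|$ for every non-zero $s\in S$.

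Products follow from Hua's identity [15] and polarization:

$$
s^2=s-\big(s^{-1}+(1-s)^{-1}\big)^{-1},\qquad \frac s2=(s^{-1}+s^{-1})^{-1},\qquad ss'=\frac{(s+s')^2-s^2-s'^2}{2}.
$$

Where the first two identities are undefined, the required value lies in the fixed set $\{0,1\}$.

For the last claim, choose $\theta$ with $\varepsilon\in\theta\mathbb Z$, and $\eta$ with $u(\frac\theta3\mathbb N)\subseteq\eta\mathbb Z$. For $s\in S$, the number $s\theta/3$ is a difference of two such samples. Hence $s\varepsilon\in\eta\mathbb Z$. ∎

### 5.2 Properties of formulas

We now bound first the denominators and then the magnitudes that a quantifier needs to examine. The first argument follows [12], with the added requirement that every parameter be expressible.

**Lemma 21.** *(i) For every formula $\psi(x_1,\dots,x_n,z)$ and step $\varepsilon_0$, there is a step $\eta$ such that every $x\in(\varepsilon_0\mathbb Z)^n$ that has a witness $z$ has one in $\eta\mathbb Z$.*

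*(ii) Suppose that a formula defines a function $h:\mathbb Q_+\to\mathbb Q$ on each admissible input. Then there is a step $\varepsilon$ such that $h$ is affine on the open cells of $\varepsilon\mathbb Z$, and the slopes of $h$ form an available set.*

*Proof.* We first show that every formula has an available set $S\supseteq\{0,1\}$ and a step $\varepsilon$ with the following property: its truth depends only on the signs of the numbers $\ell(x)-c$, where $\ell$ is a linear form with coefficients in $S$ and $c\in\varepsilon\mathbb Z$.

This is clear for linear atoms. For $u(x_i)=x_j$, the cell of $x_i$ in a suitable grid determines a line $sx_i+b$ followed by $u$. The intercept is $b=u(x_0)-sx_0$, where $x_0$ can be taken in a grid three times finer. By Lemmas 17 and 20, all intercepts lie in the grid of one step. Boolean combinations are immediate.

Suppose that $\psi(x,z)$ has the property. Consider the *critical functions*

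$$
p(x)=\frac{c-\ell(x)}a,
$$

where $a\in S\setminus\{0\}$ and $\ell,c$ are as above. For each $x$, their values form a finite union of two-sided arithmetic progressions. Thus every $z$ equals a critical value or lies between two consecutive ones. The truth of $\exists z\,\psi$ therefore depends only on the signs of the numbers $\ell(x)-c$ and of the differences $p(x)-p'(x)$. By Lemma 20, these differences have coefficients in an available set and constant terms in the grid of a step. This completes the induction.

For (i), a witness can be taken to be a critical value or the midpoint of two. If $x\in(\varepsilon_0\mathbb Z)^n$, Lemma 20 places all these numbers in the grid of one step.

For (ii), $h(t)$ must be a critical value, since otherwise there would be an interval of witnesses. By Lemma 20, the zeros of all non-constant functions $p-p'$ and $\ell-c$ lie in the grid of a step. On an open cell of that grid none of their signs changes, so $h$ equals one critical function throughout the cell. Its slope lies in $-S/(S\setminus\{0\})$, which is available. ∎

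Let $H\ge2$ and $\Theta\ge1$ be integers. A set $X\subseteq\mathbb Z^n$ has *type* $(r,H,\Theta)$ if membership of $x$ depends only on $x\bmod m$, for one modulus $m\le H$, and on the values of at most $r$ integer linear forms, clipped to $[-\Theta,\Theta]$. The coefficients of the forms must be bounded by $H$ in absolute value. A Boolean combination of two such sets has type $(2r,H^2,\Theta)$.

**Lemma 22.** *Let $X\subseteq\mathbb Z^n\times\mathbb Z$ have type $(r,H,\Theta)$. Its projection on $\mathbb Z^n$ has type $(r',H^e,H^e\Theta)$, and each $x$ in the projection has a witness $z$ with $|z|\le H^e(\Theta+\|x\|_1)$. Here $r'$ and $e$ depend only on $r$.*

This is a form of Cooper's elimination step [11]. Appendix A gives the proof.

**Proposition 23.** *Let $\psi(x,y)$ be any formula, and let $D$ be a range with step $\varepsilon$. There is an $\varepsilon$-table $v$ such that $\psi(x,v(x))$ holds for every non-negative $x\in D$ that has a witness $y\in\mathbb Q$.*

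*Proof.* We claim that, for any formula $\chi(x_1,\dots,x_n,z)$ and any ranges for the $x_i$, some range contains a witness $z$ whenever one exists. Applying the claim to $y$, and then to the quantifiers of $\psi$ from the outside in, reduces the proposition to Lemma 18. For a universal quantifier, we apply it to the negated formula.

To prove the claim, use Lemma 21(i), again from the outside in, to restrict $z$ and every quantified variable of $\chi$ to the grid of a step. Write each variable as $x_i=\varepsilon_in_i$ with $n_i\in\mathbb Z$. We show that every atom has type $(3,H,H)$ for an expressible integer $H$.

For a linear atom, it suffices to clear denominators. For $u(x_i)=x_j$, take an expressible horizon $P$, put $c=u(2P)-u(P)$, and take an expressible integer $M\ge\sup_{[0,2P]}|u|$. If $x_i\le P$, the atom is decided by clipped values of $n_i$ and $n_j$. If $x_i>P$, it reads

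$$
Px_j-cx_i=Pu(x_i)-cx_i .
$$

The right-hand side depends only on $n_i\bmod(P/\varepsilon_i)$, and its absolute value is at most $5PM$. By Lemma 17(ii), a product of reciprocals of steps clears all denominators. This gives the required $H$.

The formula has a fixed size. By Lemma 22, it therefore has type $(r,H^e,H^e)$ for fixed $r,e$. The witness bound in that lemma is then dominated by an expressible integer, which proves the claim. ∎

### 5.3 The expression for a formula

**Theorem 24.** *The toolbox $\mathcal T\cup\{B\}$ is complete. That is, for every formula $\varphi(t,y)$ there is one expression that returns $h$ whenever the inputs are finite curves and $\varphi$ defines a finite curve $h$.*

*Proof.* Take these inputs as the admissible ones. The statement "$y$ is a horizon of $h$" is a formula, since $h$ is defined by $\varphi$ and integrality is expressed by $\lfloor y\rfloor=y$. Proposition 23, with a dummy variable $x=0$, gives an expressible horizon $P$.

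By Lemma 21(ii), some expressible curve $u$ has all the slopes of $h$. Choose a step $\varepsilon$ such that both $h$ and $u$ are affine on the open cells of $\varepsilon\mathbb Z$. Proposition 23 gives $\varepsilon$-tables $v_0,v_1,v_2$ such that, for every $x\in\varepsilon\mathbb Z\cap[0,2P]$,

- $v_0(x)=h(x)$;
- $v_1(x)=h(x+\varepsilon/3)$;
- $y=v_2(x)$ lies in $\varepsilon\mathbb N$, and $u(y+2\varepsilon/3)-u(y+\varepsilon/3)=h(x+2\varepsilon/3)-h(x+\varepsilon/3)$.

Thus $v_2$ locates a segment of $u$ with the slope that $h$ needs. By Lemma 16, the bounded curve

$$
g=v_1+u\big([v_2]^++(t\bmod\varepsilon)\big)-u\big([v_2]^++\varepsilon/3\big)
$$

is expressible. It equals $h$ on $[0,2P]\setminus\varepsilon\mathbb Z$.

To correct the values on the grid, take an expressible integer $M\ge\sup|g-v_0|$ and let $w=M\lceil t\bmod\varepsilon\rceil$. This curve is $0$ on the grid and $M$ off it. Hence

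$$
\tilde h=\big(g\wedge(v_0+w)\big)\vee(v_0-w)
$$

equals $h$ on all of $[0,2P]$. Finally, put $\kappa=[\lfloor t/P\rfloor-1]^+$ and $c=\tilde h(2P)-\tilde h(P)$. Then

$$
h(t)=\tilde h\big(t-P\kappa(t)\big)+c\,\kappa(t)
$$

for all $t\ge0$. Both terms are expressible by Lemmas 15 and 16. ∎

**Remark 25.** If $\varphi$ defines a non-decreasing function $h:\mathbb Q_+\to\mathbb Q$ from finite curves, then $h$ is automatically a curve. This reflects the known structure of functions definable in linear arithmetic (see [14]), and it follows from our lemmas.

Take the given input as the only admissible one. By Lemma 21, $h$ is affine on the open cells of a grid $\varepsilon\mathbb Z$, and its samples on $\frac\varepsilon3\mathbb N$ lie in a grid. As in Proposition 23, the scaled graph of these samples has a type. Appendix A then shows that the samples are ultimately affine on each residue class of some modulus. Monotonicity forces the same slope on every class. The samples are therefore ultimately pseudo-periodic, and so is $h$.

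### 5.4 Operators that cannot be removed

Theorem 14 shows that $B$ is needed. So is at least one of the pseudo-inverses added in [5].

**Proposition 26.** *Removing both pseudo-inverses from $\mathcal T\cup\{B\}$ leaves an incomplete toolbox.*

*Proof.* Sum and composition add and multiply slopes. By Lemma 9, the other remaining operators create no new non-zero slopes, up to sign. All slopes of the result thus lie in the ring generated by the slopes of the input and of the fixed curves. Choose a prime $p$ dividing no denominator of the latter slopes. On the input $pt$, the expression cannot return the inverse $t/p$. ∎

Call an operator *first-order* if formulas describe the graph of its result and the sets where the result is $\pm\infty$. For this purpose we also allow atoms $u(x)=\pm\infty$. Every operator of $\mathcal T\cup\{B\}$ other than the closure is first-order, by Sections 2 and 3.

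**Theorem 27.** *No finite set of first-order operators is complete. In particular, the sub-additive closure cannot be removed from $\mathcal T\cup\{B\}$, nor replaced by finitely many first-order operators.*

*Proof.* We use Rossman's theorem [16]: for every fixed $k$, constant-depth circuits of unbounded fan-in that detect a $k$-clique in $n$-vertex graphs have size $\omega(n^{k/4})$.

Suppose that a finite set of first-order operators is complete. Let $w\ge2$ bound the number of variables in its defining formulas, and put $k=8w+8$.

Enumerate the ordered pairs of $\{1,\dots,n\}$ as $(i_m,j_m)$, for $0\le m<n^2$. Encode a graph by three curves. On $[m,m+1[$, they equal $i_m$, $j_m$ and the adjacency bit of this pair. For $t\geq n^2$, they vanish. One formula defines the constant curve that is $1$ if the graph has a $k$-clique and $0$ otherwise. Let $E$ be an expression for it.

Substitute the definitions of the operators into the statement $E(0)=1$. This gives a sentence about the three inputs and finitely many fixed curves, in which every subformula has at most $w$ free variables.

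The inputs have slope zero and integer breakpoints and values. Hence the sets and steps in the proof of Lemma 21 can be chosen independently of the graph and of $n$. After scaling, every atom has type $(3,O(1),O(n^2))$, by the argument in Proposition 23. Fixed curves with infinite values cause no change, since the sets where they are infinite are ultimately periodic. Lemma 22 is linear in $\Theta$ and in $\|x\|_1$. Working from the outside in, we can therefore restrict each quantifier to $O(n^2)$ values that do not depend on the graph.

Now apply the standard translation into circuits [17], with one gate for each subformula and each assignment of its free variables. Each atom becomes a constant, an adjacency bit or its negation. The circuit has constant depth, $O(n^{2w})$ gates and $O(n^{2w+2})=O(n^{k/4})$ wires. This contradicts Rossman's theorem. ∎

## 6 An Example

The analysis of FIFO multiplexing [2, Chapter 6] uses a family of residual curves. For a service curve $\beta$ and cross traffic $\alpha_2$, it is given by $\beta_\theta(s)=[\beta(s)-\alpha_2(s-\theta)]^+$ for $s>\theta$, and $\beta_\theta(s)=0$ otherwise. Choosing the best $\theta$ separately at each abscissa of $\alpha_1\oslash\beta_\theta$ leads to

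$$
h(t)=\inf_{\theta\ge0}\ \sup_{s\ge0}\ \{\alpha_1(t+s)-\beta_\theta(s)\}.
$$

As written, this is an infimum of infinitely many deconvolutions. It is also a first-order specification.

Assume that $\alpha_1,\alpha_2,\beta$ are finite non-decreasing curves, and that the long-term rates of $\alpha_1$ and $\alpha_2$ sum to at most that of $\beta$. Taking $\theta=0$ shows $h<+\infty$, and taking $s=0$ shows $h\ge\alpha_1$. Since $h$ is non-decreasing, Remark 25 shows that it is a curve. By Theorem 24, one expression over $\mathcal T\cup\{B\}$ computes it exactly for all such triples, with no concavity or convexity assumption.

## 7 Conclusions

The toolbox obtained by adding pseudo-inverses and composition to the min-plus operators cannot locate the breakpoints of a curve. For first-order specifications with finite UPP operands and results, this is its only deficiency: with the breakpoint operator, each of them is a fixed expression. That a finite toolbox suffices depends on the sub-additive closure, since no finite set of first-order operators can do the same.

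The expressions built here enumerate fine grids, and finding economical ones is a separate problem. We also leave open whether composition can be eliminated once $B$ is present, and whether completeness extends to operands with infinite values.

## Appendix A: Elimination of an Integer Variable

*Proof of Lemma 22.* Write the forms as $\ell_j(x)+a_jz$, and add the form $z$ to them. Let $m$ be the modulus, and let $a\le H^r$ be the product of the non-zero $|a_j|$. Put $\zeta=az$. For $a_j\ne0$, put $p_j=-(a/a_j)\ell_j$, so that

$$
\ell_j(x)+a_jz=\frac{a_j}{a}\big(\zeta-p_j(x)\big).
$$

Call $\zeta$ *good* if $a$ divides it and $(x,\zeta/a)\in X$. Goodness depends only on the residues of $x$ and $\zeta$ modulo $am$, on the clipped forms $\ell_j(x)$ with $a_j=0$, and on the numbers $\zeta-p_j(x)$ clipped to $[-a\Theta,a\Theta]$.

Let $R=a\Theta+am$. If a good $\zeta$ is farther than $R$ from every $p_j(x)$, moving it by $am$ towards the nearest one changes none of these data. Hence, if a good value exists, there is one of the form

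$$
\zeta=p_j(x)+i,\qquad |i|\le R.
$$

This gives the bound on the witness.

For given $j$ and $i$, the goodness of $p_j(x)+i$ depends only on $x\bmod am$, on the clipped forms with zero coefficient of $z$, and on the differences $p_j(x)-p_{j'}(x)$ clipped at $R+a\Theta$. There are at most $r+(r+1)^2$ such forms, and their coefficients are bounded by $2aH$. This gives the type of the projection. ∎

When $n=1$, all the clipped forms are constant for large $x$. The choice of $(j,i)$ then depends only on $x\bmod am$, which is the fact used in Remark 25.
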